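# Betting on Leave-One-Out Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A leave-one-out instrument uses every other observation to predict a unit's treatment, whereas a betting e-process may use only the past. We ask whether one can bet on such an instrument. First, we show that the product of leave-one-out bets has a permanent as its null mean, which can grow exponentially with the number of instruments. Second, we show that the determinant of the identity plus a data-dependent Laplacian has null mean exactly one. This holds for any instrument strength, endogeneity and heteroskedasticity. We use this *forest e-value* to prove three results: (i) finite-sample, time-uniform coverage for arbitrary instrument designs and sub-Gaussian errors; (ii) width attaining the Gaussian many-instrument efficiency bound, including its constant, at small significance levels; and (iii) a lower bound showing that every test supermartingale in the data filtration gives wider sets, by a factor approaching $\sqrt2$ as the instruments weaken.

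## 1. Introduction

Many instruments are estimated from the sample in which they are used. A judge's leniency or a physician's prescribing preference is measured by the treatment rate among that person's *other* cases. Shukla and Basu (2026) use such a rate, for 646 physicians, to study mechanical ventilation, and they feed it to an e-process for the instrumental variable (IV) moment condition. Their theory requires instruments that are independent of the errors. A leave-one-out rate does not meet this requirement, because each patient's error is correlated with the instruments of the same physician's other patients.

The known remedies each give something up. Learning the instrument from earlier patients gives a martingale, but uses only half of the pairs of patients. Jackknife tests use all pairs, but their guarantees are asymptotic. This raises a question: *can one bet on a leave-one-out instrument with finite-sample validity, and does doing so yield more evidence than any sequential bettor can collect?*

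We answer yes to both parts. Draw an arrow $i\to j$ when the bet on residual $i$ uses treatment $j$. Expanding the product of all bets gives a sum over directed graphs, in which only unions of cycles contribute bias. Deleting every graph that contains a cycle leaves a sum over forests, and that sum is a determinant.

**Our proposal: the forest e-value.** For residuals $u$, treatments $v$ and a smoothing matrix $A$ with zero diagonal, define

$$D(u,v)=\det\Big(I_n+\operatorname{diag}(u)\big[\operatorname{diag}(Av)-A\operatorname{diag}(v)\big]\Big). \tag{1}$$

First, $\mathbb E D=1$ whenever the pairs $(u_i,v_i)$ are bounded and independent and $\mathbb Eu_i=0$ (Theorem 3.2). Second, a truncated mixture of these determinants gives a confidence sequence with no assumption on the first stage (Theorem 4.1). Third, its width adapts to instrument strength and confounding with the optimal constant (Theorem 4.2). Finally, test supermartingales cannot reach this constant when the strength per instrument is bounded (Theorem 4.3).

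To our knowledge, no earlier procedure combines this width with finite-sample coverage outside a parametric error model. Appendix A discusses related work.

*Table 1. Methods for many weak instruments. Information $J$ corresponds to half-width $(\sigma_\eta/\sigma_\xi)\sqrt{2\ell/J}$, where $\ell=\log(1/\alpha)$. Other notation is in Definition 2.3.*

| Method | First stage uses | Finite-sample validity | Information |
|---|---|---|---|
| Anderson–Rubin; e-value of Shukla and Basu | None | If calibrated | $\le (F-1)\sqrt{d\ell}$ |
| Any test supermartingale | The past | Yes | $\le d(F-1-\log F)$ |
| LIML-type jackknife tests | All other units | Asymptotic only | $d(F-1)^2/F$ |
| **Forest e-value** | All other units | Yes | $d(F-1)^2/F$ |

## 2. Problem Setup: Linear IV Regression

We observe

$$Y_i=\beta^*X_i+\eta_i,\qquad X_i=\pi^\top z_i+\varepsilon_i,\qquad i=1,2,\dots$$

The instruments $z_i\in\mathbb R^d$ are nonrandom, or are conditioned on. Coverage needs only the following assumption.

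**Assumption 2.1 (Independent sub-Gaussian errors).** The pairs $(X_i,\eta_i)$ are independent across $i$. For a known $\sigma$ and all $i$ and $x\in\mathbb R$, $\mathbb Ee^{x\eta_i}\le e^{\sigma^2x^2/2}$.

The dependence of $X_i$ on $\eta_i$ is arbitrary and may change with $i$. The first stage need not be linear. The bound $\sigma$ may be loose, since it does not enter the limiting width.

To measure width, we use the classical homoskedastic model.

**Assumption 2.2 (Benchmark errors).** The pairs $(\varepsilon_i,\eta_i)$ are i.i.d. from a fixed, centered, sub-Gaussian law with nonsingular covariance. The coefficient $\beta^*$ is fixed, and the $n\times d$ instrument matrix $Z$ has rank $d$.

**Definition 2.3 (Strength and information).** Let $\sigma_\eta^2=\operatorname{Var}\eta$, $\gamma=\operatorname{Cov}(\varepsilon,\eta)/\sigma_\eta^2$, $\xi=\varepsilon-\gamma\eta$ and $\sigma_\xi^2=\operatorname{Var}\xi$. Put

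$$\mu^2=\frac{\|Z\pi\|^2}{\sigma_\xi^2},\qquad F=1+\frac{\mu^2}{d},\qquad \mathcal I=\frac{\mu^4}{\mu^2+d}=\frac{d(F-1)^2}{F}.$$

Here $F$ is a population first-stage statistic, computed after removing the part of $\varepsilon$ explained by $\eta$. When $d/n\to0$, the quantity $\sigma_\eta^2/(\sigma_\xi^2\mathcal I)$ is the many-instrument variance of limited information maximum likelihood, or LIML (Bekker, 1994).

**The smoother.** Let $P$ be the orthogonal projection onto the columns of $Z$. Define

$$P^\circ=P-\operatorname{diag}(P),\qquad p=\max_iP_{ii},\qquad \Lambda=\min\Big\{\max_i\sum_j|P_{ij}|,\ (np)^{1/3}\Big\}\ge1 .$$

For physician indicators, $\Lambda=1$ and $(P^\circ X)_i$ is proportional to the leave-one-out treatment rate. For any design with $p=O(d/n)$, we have $\Lambda=O(d^{1/3})$.

## 3. Validity-Preserving Leave-One-Out Bets

In this section $A$ is a nonrandom matrix with zero diagonal, and $h=Av$ is the leave-one-out instrument.

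### 3.1. The Product of Bets

**Proposition 3.1 (Permanent bias).** *Let the pairs $(u_i,v_i)$ be bounded and independent, with $\mathbb Eu_i=0$ and $\mathbb Eu_iv_i=\kappa_i$. Then*

$$\mathbb E\prod_i(1+u_ih_i)=\operatorname{per}\big(I_n+A\operatorname{diag}(\kappa)\big).$$

For example, take $d$ groups of size $k\ge2$, with $A_{ij}=a/(k-1)>0$ within groups and all $\kappa_i=\kappa>0$. The transpositions alone give a null mean of at least $(1+a^2\kappa^2/2)^d$.

### 3.2. The Forest Identity

**Theorem 3.2 (Forest identity).** *Let $O_1,\dots,O_n$ be independent. For $i\ne j$, let $w_{ij}$ be a bounded function of $(O_i,O_j)$ with $\mathbb E[w_{ij}\mid O_j]=0$. Set $L_{ii}=\sum_{j\ne i}w_{ij}$ and $L_{ij}=-w_{ij}$. Then*

$$\mathbb E\det(I_n+L)=1 .$$

*If also $\sum_{j\neq i}\max(-w_{ij},0)\le1/2$ for every $i$, the determinant is nonnegative and is therefore an e-value.*

The choice $w_{ij}=A_{ij}u_iv_j$ gives (1). If $A$ is strictly lower triangular, then $D=\prod_i(1+u_ih_i)$ is the usual betting martingale. The theorem thus extends sequential betting to bets that look in both directions.

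**Remark 3.3 (Automatic studentization).** Suppose $\|L\|_{\rm op}\le1/2$. The logarithmic series and the bound $|\operatorname{tr}L^k|\le\|L\|_{\rm op}^{k-2}\|L\|_F^2$ give

$$\big|\log D-\operatorname{tr}L+\tfrac12\operatorname{tr}L^2\big|\le\|L\|_{\rm op}\|L\|_F^2, \tag{2}$$

where

$$\operatorname{tr}L=\sum_{i\ne j}A_{ij}u_iv_j,\qquad \operatorname{tr}L^2=\sum_iu_i^2h_i^2+\sum_{i\ne j}A_{ij}A_{ji}u_iv_iu_jv_j .$$

These are the jackknife score and its heteroskedasticity-robust variance estimator (Chao et al., 2012; Matsushita and Otsu, 2024). The higher traces are a correction that makes the mean exactly one.

### 3.3. Arbitrary Designs

The row condition in Theorem 3.2 suits group designs, but is restrictive when $P$ is dense. A truncation handles dense designs. From now on, take $A=P^\circ/(8\Lambda)$, with $A=0$ if $Z=0$, and define

$$G(u,v)=D(u,v)\,\mathbf 1\{\|Av\|_\infty\le1/4\},\qquad r_n=2n\exp(-7n^{2/3}).$$

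**Proposition 3.4 (Truncated determinant).** *Let the pairs $(u_i,v_i)\in[-\frac12,\frac12]^2$ be independent, with $|\mathbb Eu_i|\le B$. Then $G\ge0$ and $\mathbb EG\le(1+r_n)e^{nB}$.*

## 4. An Adaptive Confidence Sequence via E-Processes

### 4.1. The Forest E-Process

Let $\psi$ clip its argument to $[-\frac12,\frac12]$. For a candidate $\beta_0$, a scale $c>0$ and a unit vector $\theta\in\mathbb R^2$, set

$$u_i=\psi\Big(c\,\frac{Y_i-\beta_0X_i}{\sqrt{1+\beta_0^2}}\Big),\qquad v_i=\psi\big(c\,(\theta_1Y_i+\theta_2X_i)\big).$$

The scale $c$ determines the size of the bet. The direction $\theta$ allows the bet to use $X-\gamma\eta$, the treatment purged of its correlation with the structural error, as in Kleibergen (2002). The best choices are unknown, so we average over both.

Let $\nu$ make $\theta$ uniform on the circle and $\log c$ an independent standard Cauchy variable. Put $B(c)=4c^2\sigma^2\exp\{-1/(8c^2\sigma^2)\}$. With checkpoints $n_k=\lceil e^{\sqrt k}\rceil$ for $k\ge1$, define

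$$e_n(\beta_0)=\frac1{1+r_n}\int e^{-nB(c)}G(u,v)\,d\nu,\qquad E_n(\beta_0)=\sum_{k:\,n_k\le n}\frac{e_{n_k}(\beta_0)}{k(k+1)} .$$

Here $e_n$ and its matrix $P$ use the first $n$ observations. The confidence set is

$$\mathcal C_n=\{\beta_0\in\mathbb R:E_n(\beta_0)<1/\alpha\}.$$

It changes only at checkpoints, and $n_{k+1}/n_k\to1$.

**Theorem 4.1 (Coverage).** *Under Assumption 2.1, $\mathbb E\sup_nE_n(\beta^*)\le1$. Hence $E_n(\beta^*)$ is an e-process, and*

$$\mathbb P(\beta^*\in\mathcal C_n\text{ for all }n)\ge1-\alpha .$$

*If each $\eta_i$ is symmetric about zero, the same holds with $B\equiv0$ and without any tail condition.*

### 4.2. Main Guarantees: Width and Optimality

In the next two results, $n\to\infty$ through checkpoints, and $Z,d,\pi,\alpha$ may vary with $n$. Write $x\ll y$ for $x/y\to0$, and put

$$\ell=\log(1/\alpha),\qquad H(J)=\frac{\sigma_\eta}{\sigma_\xi}\sqrt{\frac{2\ell}{J}} .$$

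**Theorem 4.2 (Sharp width).** *Under Assumptions 2.1 and 2.2, with $\sigma$ fixed, suppose that $p\to0$, $\|Z\pi\|_\infty^2=O(\log n)$ and*

$$\log\log n\ \ll\ \ell\ \ll\ \frac{1}{\log^2n}\min\Big\{\mathcal I,\ \frac{\mu^2+d}{\Lambda^2}\Big\}. \tag{3}$$

*Then for every $\delta>0$, with probability tending to one,*

$$\mathcal C_n\subseteq\big[\beta^*-(1+\delta)H(\mathcal I),\ \beta^*+(1+\delta)H(\mathcal I)\big].$$

The result concerns the whole real line, so it excludes distant spurious components of $\mathcal C_n$. It allows $F\to1$, and the procedure is not given $\mu^2$ or the error covariance. Some strength condition is unavoidable, because valid sets must be unbounded with high probability when $\pi=0$ (Dufour, 1997).

For the converse, call a confidence set *valid* if it has coverage $1-\alpha$ under i.i.d. Gaussian errors, for all coefficients, first stages and nonsingular covariances. Call it a *betting set* if it has the form

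$$\{\beta_0:\max_{i\le n}M_i(\beta_0)<1/\alpha\}.$$

Here $M_0\le1$, and $M(\beta_0)$ is a nonnegative supermartingale in the data filtration under every such Gaussian model with coefficient $\beta_0$. It may depend on $Z$, $n$, $\alpha$ and $\mu^2$.

**Theorem 4.3 (Lower bounds).** *Let the errors in Assumption 2.2 be Gaussian. Choose a target strength $\mu^2$, with corresponding $F$ and $\mathcal I$, and draw $Z\pi\sim N(0,\sigma_\xi^2(F-1)P)$ independently of the errors. Suppose $d\to\infty$ and $1\ll\ell\ll\mathcal I$. For every $\delta\in(0,1)$, a valid set $\mathcal C$ contains both points $\beta^*\pm(1-\delta)H(J)$ with probability tending to one, where:*

*(a) **Any set:** $J=\mathcal I$.*

*(b) **Betting sets:** $J=\mathcal I_{\rm seq}:=d(F-1-\log F)$.*

*(c) **Residual-only sets:** $J=\mu^2\sqrt{\ell/d}$, if the event $\{\beta_0\in\mathcal C\}$ depends only on $Z$ and $Y-\beta_0X$.*

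The random first stage has strength $(1+o_P(1))\mu^2$. If $(F-1)p=O(1)$, it also satisfies the sup-norm condition of Theorem 4.2 with probability tending to one. The two theorems then apply to the same problems.

Part (a) is a small-$\alpha$ form of the known Gaussian efficiency bound (see Chioda and Jansson, 2009). We include it to certify the constant in Theorem 4.2.

Part (b) holds for every design and every fixed order of the observations. Since $F-1-\log F=\int_1^F(x-1)x^{-1}dx$,

$$\frac{\mathcal I_{\rm seq}}{\mathcal I}=\frac{F(F-1-\log F)}{(F-1)^2}\in\Big(\frac12,1\Big), \tag{4}$$

and the ratio tends to $1/2$ as $F\to1$. The forest e-process is valid at all stopping times and avoids this loss. The loss therefore comes from the supermartingale requirement.

Part (c) covers the multivariate e-value of Shukla and Basu under any valid calibration. Its information ratio is $J/\mathcal I=\sqrt{F\ell/\mathcal I}$, which tends to zero when $F$ is bounded.

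## 5. Illustration: Physician Preference

Suppose physician $g$ has $k_g$ patients. Let $\bar v_g$ be their mean value of $v$, and take $A_{ij}=a/k_g$ for distinct patients of $g$. Each block in (1) is a diagonal matrix minus a rank-one matrix, so

$$D=\prod_g\Bigg[\prod_{i\in g}(1+au_i\bar v_g)\Bigg]\Bigg[1-\frac a{k_g}\sum_{i\in g}\frac{u_iv_i}{1+au_i\bar v_g}\Bigg]. \tag{5}$$

This takes $O(n)$ operations. It is an e-value with mean exactly one when $|u_i|,|v_i|\le1$, $\mathbb Eu_i=0$ and $|a|\le1/2$. The first bracket bets on the in-sample treatment rate, and the second pays for the reuse of the data.

For fixed $F>1$ and a growing minimum caseload, condition (3) reduces to $\log\log n\ll\ell\ll d/\log^2n$.

*Table 2. Asymptotic consequences of (4). These are computed values, not simulations.*

| $F$ | $\to1$ | 2 | 5 | 10 |
|---|---|---|---|---|
| Betting information / forest information, at most | 0.500 | 0.614 | 0.748 | 0.827 |
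| Betting width / forest width, at least | 1.41 | 1.27 | 1.15 | 1.09 |

## 6. Discussion, Limitations, and Future Works

*1. Scope of the sharp constant.* Coverage holds for every $n$ and $\alpha$. The width result is asymptotic, assumes homoskedasticity and requires $\alpha\to0$ as in (3). We do not claim optimality at $\alpha=0.05$, where mixing costs may matter, and we report no experiments.

*2. Clusters and controls.* In Theorem 3.2, $O_i$ may be a whole cluster, so controls can be projected out within clusters. Coefficients shared across clusters, such as an intercept, can be tested jointly with $\beta_0$. We have not analyzed the resulting width.

*3. Other filtrations.* Theorem 4.3(b) concerns the data filtration. It does not constrain martingales in coarser filtrations.

*4. Nonlinear first stages.* The forest expansion uses the linearity of the smoother. Finding a tractable exact correction for nonlinear learners remains open.

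# Appendix

## A. Related Work

**Many weak instruments.** Leave-one-out first stages underlie jackknife IV (Angrist et al., 1999). The tests of Mikusheva and Sun (2022), Matsushita and Otsu (2024) and Crudu et al. (2026) allow heteroskedasticity and many weak instruments, and are justified by central limit theorems. Remark 3.3 identifies (1) as a finite-sample counterpart of the jackknife score test. The weakness of Anderson–Rubin tests reflected in Theorem 4.3(c) is known at fixed levels (Andrews and Stock, 2007).

**Finite-sample IV inference.** Exact procedures use Gaussian errors (Anderson and Rubin, 1949; Moreira, 2003, with known covariance), sample splitting (Dufour and Jasiak, 2001) or permutation of residuals (Imbens and Rosenbaum, 2005). Xia et al. (2024) give non-asymptotic bounds for the IV estimator.

**Betting.** Predictable bets on bounded variables are developed by Waudby-Smith and Ramdas (2024). The closest work in spirit is Orabona (2026), building on Zhu and Duchi (arXiv:2609.05360). It places additive leave-one-out bets to test a scalar mean. Assigning each forest to one of its leaves writes $D$ in the same additive form, but our bets must also learn a high-dimensional direction from endogenous covariates. Xu et al. (2026) use leave-one-out estimates to select the next predictable bet.

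Averaging fixed-sample e-values over horizons is standard (Ramdas and Wang, 2025), and Corenflos (2026) studies the iterated-logarithm cost of anytime validity. Our proof of Theorem 4.3(b) uses the idea of pasting null laws together from Ramdas et al. (2022).

**Determinants.** The forest expansion in Step 1 of Appendix B.1 is the classical matrix-forest theorem (see Chebotarev and Agaev, 2002). Related determinants occur in multivariate ballot theorems (Chaumont and Liu, 2016). Ramer (1974) corrects anticipating shifts of Gaussian measure by a Jacobian determinant. Theorem 3.2 is analogous, but needs neither a known error law nor the derivative of the treatment with respect to the error.

## B. Proofs

### B.1. Proof of Theorem 3.2 and Proposition 3.1

**Step 1: Forest expansion.** Let $\mathbf e_i$ be the $i$th unit vector. Row $i$ of $I_n+L$ is $\mathbf e_i+\sum_{j\ne i}w_{ij}(\mathbf e_i-\mathbf e_j)$. By multilinearity,

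$$\det(I_n+L)=\sum_{S,\varphi}\det(I_n-\Phi)\prod_{i\in S}w_{i\varphi(i)} .$$

The sum runs over $S\subseteq[n]$ and maps $\varphi:S\to[n]$ without fixed points. The matrix $\Phi$ has ones at $(i,\varphi(i))$ and zeros elsewhere.

If $\varphi$ has a cycle, the rows of $I_n-\Phi$ along that cycle sum to zero, so its determinant vanishes. Otherwise $\Phi$ is nilpotent, and the determinant is one.

**Step 2: Leaves.** Suppose there is an $i\in S\setminus\varphi(S)$. Then $O_i$ appears only in the factor $w_{i\varphi(i)}$. Conditioning on all other observations shows that the product has mean zero.

If there is no such $i$, then $\varphi$ permutes $S$, so it has a cycle unless $S=\emptyset$. Thus only the empty set contributes to the expectation, and its contribution is one.

**Step 3: Sign.** The row condition is equivalent to $1+L_{ii}\ge\sum_{j\ne i}|L_{ij}|$. By Gershgorin's theorem, every real eigenvalue of $I_n+L$ is nonnegative. The other eigenvalues come in conjugate pairs, so the determinant is nonnegative.

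**Step 4: The product.** The product in Proposition 3.1 has the same expansion without the factor $\det(I_n-\Phi)$. By Step 2, only permutations of subsets contribute. Each has mean $\prod_{i\in S}A_{i\varphi(i)}\kappa_{\varphi(i)}$, and these means sum to the stated permanent. ∎

### B.2. Proof of Proposition 3.4

Write $L=\operatorname{diag}(u)K$, where $K=\operatorname{diag}(h)-A\operatorname{diag}(v)$. Both $P$ and $\operatorname{diag}(P)$ lie between $0$ and $I_n$. Hence $\|P^\circ\|_{\rm op}\le1$ and $\|A\|_{\rm op}\le a:=1/(8\Lambda)\le1/8$.

If $\|u\|_\infty\le1$ and $\|h\|_\infty<3/4$, then $\|L\|_{\rm op}<1$, so $D>0$. In particular, $G\ge0$.

**Step 1: Centering.** Suppose $\|h\|_\infty\le1/4$, so that $\|K\|_{\rm op}\le3/8$. For $u\in[-1,1]^n$,

$$|\partial_{u_i}\log D|=|\mathbf e_i^\top K(I_n+L)^{-1}\mathbf e_i|\le\frac{3/8}{5/8}<1 .$$

Thus $G(u,v)\le e^{nB}G(u-\mathbb Eu,v)$. It remains to show $\mathbb EG\le1+r_n$ for centered $u\in[-1,1]^n$. For such $u$, Theorem 3.2 gives $\mathbb ED=1$.

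**Step 2: Sparse case.** If $\Lambda=\max_i\sum_j|P_{ij}|$, then $\|h\|_\infty\le1/16$ always. Hence $G=D$.

**Step 3: Dense case.** Now let $\Lambda=(np)^{1/3}$, and set $T=n^{2/3}p^{-1/3}\ge n^{2/3}$. Writing $\|\cdot\|_*$ for the nuclear norm,

$$|D|\le e^{\|L\|_*}\le e^{\|h\|_1+na}\le e^{2na}=e^{T/4}.$$

Each row of $A$ has squared norm at most $a^2p$. Hoeffding's inequality gives

$$\mathbb P(|h_i-\mathbb Eh_i|\ge1/4)\le2e^{-1/(8a^2p)}=2e^{-8T}.$$

If $\|\mathbb Eh\|_\infty\le1/2$, use $G\le D+|D|\mathbf 1\{\|h\|_\infty\ge3/4\}$ to obtain $\mathbb EG\le1+2ne^{T/4-8T}\le1+r_n$.

If instead $|\mathbb Eh_i|>1/2$ for some $i$, then $G\ne0$ forces $|h_i-\mathbb Eh_i|\ge1/4$. In this case $\mathbb EG\le r_n$. ∎

### B.3. Proof of Theorem 4.1 (Coverage)

Assumption 2.1 implies $\mathbb E\eta_i=0$. Therefore

$$|\mathbb E\psi(c\eta_i)|\le\mathbb E(|c\eta_i|-\tfrac12)_+\le2\int_{1/2}^\infty e^{-x^2/(2c^2\sigma^2)}dx\le B(c).$$

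The function $B$ is increasing, so $|\mathbb Eu_i|\le B(c)$ when $\beta_0=\beta^*$. For symmetric errors, $\mathbb Eu_i=0$.

Proposition 3.4 and Tonelli's theorem give $\mathbb Ee_n(\beta^*)\le1$. The checkpoint weights sum to one, so $\mathbb E\sup_nE_n(\beta^*)\le1$. Markov's inequality gives the coverage bound. ∎

### B.4. Proof of Theorem 4.2 (Sharp Width)

Put $N=\mu^2+d$ and

$$s=\eta/\sigma_\eta,\qquad t=(X-\gamma\eta)/\sigma_\xi=m+\zeta,\qquad m=Z\pi/\sigma_\xi,\qquad\zeta=\xi/\sigma_\xi .$$

The variables $s_i$ and $\zeta_i$ are centered and uncorrelated, with unit variances. The pair $(s_i,t_i)$ is a fixed invertible linear image of $(Y_i,X_i)$. Define the bilinear map

$$L^\circ(x,y)=\operatorname{diag}(x)\big[\operatorname{diag}(P^\circ y)-P^\circ\operatorname{diag}(y)\big].$$

Every stochastic bound below comes from the finitely many quantities in Lemma C.1. The bounds are therefore uniform in $\beta_0$ and in the tuning parameters considered.

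**Step 1: Coordinates.** Let $\Delta=\beta^*-\beta_0$. Then

$$\frac{Y-\beta_0X}{\sqrt{1+\beta_0^2}}=a_1s+a_2t,\qquad (a_1,a_2)=\frac{\big((1+\gamma\Delta)\sigma_\eta,\ \Delta\sigma_\xi\big)}{\sqrt{1+\beta_0^2}} .$$

These coefficients are bounded over $\beta_0\in\mathbb R$. Let $a_*>0$ be the value of $a_1$ at $\Delta=0$.

Similarly, write $\theta_1Y+\theta_2X=b_1s+b_2t$. There is a unit vector $\theta_*$ for which $(b_1,b_2)=(0,b_*)$ with $b_*>0$.

**Step 2: Good tuning parameters.** Put $\lambda=c^2/(8\Lambda)$. Let $c_*$ be the scale at which $\lambda a_*b_*=\sqrt{2\ell/N}$. Restrict the mixture to

$$|\log c-\log c_*|\le1/\log n,\qquad\|\theta-\operatorname{sign}(\Delta)\theta_*\|\le1/\log n. \tag{6}$$

Condition (3) gives $c_*^2\log n\to0$. Since $N=O(n\log n)$, we also have $|\log c_*|=O(\log n)$. The $\nu$-mass of (6) is thus at least a constant times $\log^{-4}n$. The same is true of the checkpoint weight, because $k\le\log^2n_k$.

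On (6), $nB(c)\to0$. By Lemma C.1(i), with probability tending to one, no clipping occurs and the indicator in $G$ equals one. On that event, $G=\det(I_n+L)$ with

$$L=\lambda L^\circ(a_1s+a_2t,\ b_1s+b_2t),\qquad\|L\|_{\rm op}=o_P(1).$$

Moreover, $b_1=O(1/\log n)$ and $b_2=\operatorname{sign}(\Delta)b_*(1+o(1))$. Lemma C.1(ii) gives

$$\operatorname{tr}L=(1+o_P(1))\frac{|a_2|}{a_*}\sqrt{2\ell\mathcal I}+O_P(\sqrt\ell). \tag{7}$$

**Step 3: Nearby candidates.** Suppose $|a_2|\le1/\log n$. Then $\Delta=O(1/\log n)$, so

$$a_1=a_*(1+o(1)),\qquad |a_2|/a_*=(1+o(1))|\Delta|\sigma_\xi/\sigma_\eta.$$

By Lemma C.1(iii),

$$\|L-\lambda a_1b_2L^\circ(s,t)\|_F=O_P\big(\lambda\sqrt{N/\log n}\big)=o_P(\sqrt\ell).$$

Parts (iii) and (iv) of the lemma now give $\|L\|_F^2=O_P(\ell)$ and $\operatorname{tr}L^2=(2+o_P(1))\ell$. If $|\Delta|\ge(1+\delta)H(\mathcal I)$, then (2) and (7) yield

$$\log G\ge\big(2(1+\delta)-1-o_P(1)\big)\ell=(1+2\delta-o_P(1))\ell. \tag{8}$$

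**Step 4: Distant candidates.** Suppose $q:=|a_2|\log n>1$. Since $a_2$ is bounded, Lemma C.1(iii) gives

$$\|L\|_F^2=O_P\big(\ell(1+a_2^2\log n)\big)=O_P(q\ell).$$

By (3), $\sqrt{\ell\mathcal I}\gg\ell\log n$. Hence (7) shows that $\operatorname{tr}L/(q\ell)\to\infty$ in probability, uniformly. By (2), $\log G\ge\operatorname{tr}L-\|L\|_F^2$, so (8) holds here too.

**Step 5: Combining.** Integrate over (6) and keep only the current checkpoint. Uniformly over $|\Delta|\ge(1+\delta)H(\mathcal I)$,

$$\log E_n(\beta_0)\ge(1+2\delta-o_P(1))\ell-O(\log\log n).$$

By (3), the right side exceeds $\ell$ with probability tending to one. ∎

### B.5. Proof of Theorem 4.3 (Lower Bounds)

Let $\bar{\mathbb P}$ be the law of the data with the random first stage. Fix either of the two points $\beta_0$, and let $R=\{\beta_0\notin\mathcal C\}$. For any law $\mathbb Q$ with $\mathbb Q(R)\le\alpha$,

$$\bar{\mathbb P}(R)\le\bar{\mathbb P}\Big(\log\frac{d\bar{\mathbb P}}{d\mathbb Q}>(1-\delta)\ell\Big)+e^{-\delta\ell}. \tag{9}$$

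In each part we construct a $\mathbb Q$ for which the right side tends to zero.

**Coordinates.** In all three cases $\ell/J\to0$. For (b) this follows from (4), and for (c) from $\ell/J\le\sqrt{\ell/\mathcal I}$. Hence $\beta_0\to\beta^*$.

Rotate the pair $(s_i,t_i)$ of Appendix B.4 into $(U_i,W_i)$, with $U_i$ proportional to $Y_i-\beta_0X_i$. Then

$$(U_i,W_i)\mid m\sim N\big(m_i(a,b),I_2\big),\qquad a^2+b^2=1,\qquad \tfrac12a^2J=(1+o(1))(1-\delta)^2\ell,$$

where $m\sim N(0,(F-1)P)$.

The Gaussian models with coefficient $\beta_0$ are exactly those in which $(U_i,W_i)$ are independent $N((0,g_i),\Gamma)$. Here $g$ ranges over the column span of $Z$, and $\Gamma$ ranges over the positive definite matrices.

**Part (a).** Let $\mathbb Q$ mix these null laws with $\Gamma=I_2$ and $g\sim N(0,(F-1)P)$. Validity gives $\mathbb Q(R)\le\alpha$.

In an orthonormal basis adapted to $P$, the laws $\bar{\mathbb P}$ and $\mathbb Q$ differ only in $d$ independent centered pairs. Their respective covariances are

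$$\Sigma_1=I_2+(F-1)(a,b)^\top(a,b),\qquad\Sigma_0=\operatorname{diag}(1,F).$$

Both determinants equal $F$, and $\operatorname{tr}(\Sigma_0^{-1}\Sigma_1)=2+x$ with $x=a^2\mathcal I/d$. Under $\bar{\mathbb P}$, the log likelihood ratio therefore has mean $dx/2=a^2\mathcal I/2$. Its variance is

$$\tfrac d2\operatorname{tr}\big[(\Sigma_0^{-1}\Sigma_1-I_2)^2\big]=\tfrac d2(2x+x^2)=O(\ell+\ell^2/d)=o(\ell^2).$$

Chebyshev's inequality and (9) prove (a).

**Part (b).** *Step 1: Predictive laws.* Under $\bar{\mathbb P}$, the conditional law of $m_i$ given the first $i-1$ observations is $N(\hat m_i,\tau_i)$. The mean $\hat m_i$ is linear in $t_1,\dots,t_{i-1}$, and $\tau_i$ is nonrandom. Observation $i$ thus has conditional law

$$N\big(\hat m_i(a,b),\Gamma_i\big),\qquad\Gamma_i=I_2+\tau_i(a,b)^\top(a,b).$$

Define $\mathbb Q$ by the conditional laws $N((0,b\hat m_i),\Gamma_i)$, using the same functions $\hat m_i$ of the past.

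*Step 2: $M$ is a $\mathbb Q$-supermartingale.* Suppose $z_i\ne0$. For each rational $y$, some null model gives observation $i$ the law $N((0,y),\Gamma_i)$. The integral of $M_i$ against this law is at most $M_{i-1}$ for Lebesgue-almost every past. Outside one null set this holds for all rational $y$, and Fatou's lemma extends it to all real $y$. We may therefore take $y=b\hat m_i$.

If $z_i=0$, then $\hat m_i=0$ and only $y=0$ is needed. Since $\mathbb Q$ has a Lebesgue density, $M$ is a $\mathbb Q$-supermartingale. Ville's inequality gives $\mathbb Q(R)\le\alpha$.

*Step 3: Predictable signal.* The vector $t$ has covariance $I_n+(F-1)P$, with determinant $F^d$. Its innovations $t_i-\hat m_i$ are independent, with variances $1+\tau_i$. Hence $\sum_i\tau_i\ge\sum_i\log(1+\tau_i)=d\log F$, and

$$\mathbb E\|\hat m\|^2=d(F-1)-\sum_i\tau_i\le\mathcal I_{\rm seq}.$$

The covariances of $t$ and $t-\hat m$ are both at most $FI_n$. The covariance of the centered Gaussian vector $\hat m$ is thus at most $4FI_n$, which gives $\operatorname{Var}\|\hat m\|^2\le8F\mathcal I_{\rm seq}$.

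By (4), $F/\mathcal I_{\rm seq}\le4/\mathcal I$ when $F\le2$, and $F/\mathcal I_{\rm seq}\le8/d$ when $F>2$. Both bounds tend to zero. It follows that $\|\hat m\|^2\le(1+o_P(1))\mathcal I_{\rm seq}$.

*Step 4: Likelihood ratio.* Put $q_i=a^2\hat m_i^2(\Gamma_i^{-1})_{11}\le a^2\hat m_i^2$. Under $\bar{\mathbb P}$, the log likelihood ratio equals $\frac12\sum_iq_i$ plus a martingale with variance $\mathbb E\sum_iq_i=O(\ell)$. It is therefore at most

$$(1+o_P(1))\tfrac12a^2\mathcal I_{\rm seq}+O_P(\sqrt\ell)=\big((1-\delta)^2+o_P(1)\big)\ell .$$

Now (9) proves (b).

**Part (c).** The event $R$ depends only on $U$, so we apply (9) to the marginal laws

$$\bar{\mathbb P}=N(0,I_n+xP),\qquad\mathbb Q=N(0,I_n),\qquad x=a^2(F-1).$$

The log likelihood ratio has mean

$$\tfrac d2\big(x-\log(1+x)\big)\le dx^2/4=(1+o(1))(1-\delta)^4\ell$$

and variance $dx^2/2=O(\ell)$. Chebyshev's inequality completes the proof. ∎

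## C. Auxiliary Concentration Results

**Lemma C.1 (Traces and norms).** *Under the conditions of Theorem 4.2, the following hold for $x,y\in\{s,t\}$.*

*(i) $\|x\|_\infty+\|P^\circ x\|_\infty=O_P(\sqrt{\log n})$, and $\|L^\circ(x,y)\|_{\rm op}=O_P(\log n)$.*

*(ii) $\operatorname{tr}L^\circ(t,t)=(1+o_P(1))\mu^2$. The other three traces are $O_P(\sqrt N)$.*

*(iii) $\|L^\circ(s,y)\|_F^2=O_P(N)$, and $\|L^\circ(t,y)\|_F^2=O_P(N\log n)$.*

*(iv) $\operatorname{tr}[L^\circ(s,t)^2]=(1+o_P(1))N$.*

*Proof.* Since $Pm=m$ and $P^2=P$,

$$(P^\circ m)_i=(1-P_{ii})m_i,\qquad\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii}).$$

In particular, $\|P^\circ\|_F^2=(1+o(1))d$. Also, (3) gives $N\ge\mathcal I\gg\log^2n$.

**Part (i).** Each coordinate of $x$ and $P^\circ x$ has mean $O(\sqrt{\log n})$ and, after centering, a bounded sub-Gaussian parameter. A union bound proves the first claim. The second follows from

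$$\|L^\circ(x,y)\|_{\rm op}\le\|x\|_\infty\big(\|P^\circ y\|_\infty+\|y\|_\infty\big).$$

**Part (ii).** The trace is $x^\top P^\circ y$. Because the diagonal of $P^\circ$ vanishes, its mean is $(\mathbb Ex)^\top P^\circ\mathbb Ey$. Its variance is $O(\|P^\circ m\|^2+\|P^\circ\|_F^2)=O(N)$. Finally, $m^\top P^\circ m=(1+o(1))\mu^2$, and $\sqrt N=o(\mu^2)$ because $\mathcal I\to\infty$.

**Part (iii).** We have

$$\|L^\circ(x,y)\|_F^2=\sum_ix_i^2\Big[(P^\circ y)_i^2+\sum_{j\ne i}P_{ij}^2y_j^2\Big].$$

The bracket is independent of $x_i$, and its expectations sum to at most $2N$. Now use $\mathbb Es_i^2=1$ and $\mathbb Et_i^2=O(\log n)$.

**Part (iv).** Write $h=P^\circ t$ and $\chi_i=s_i^2-1$. Then

$$\operatorname{tr}[L^\circ(s,t)^2]=\|h\|^2+\sum_i\chi_ih_i^2+\sum_{i\ne j}P_{ij}^2(s_it_i)(s_jt_j).$$

The first term has mean $(1+o(1))N$. Its variance is $O(\|(P^\circ)^2m\|^2+\|(P^\circ)^2\|_F^2)=O(N)$.

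In the third term, the variables $s_it_i$ are independent and centered, with second moments $O(\log n)$. That term therefore has second moment $O(d\log^2n)=o(N^2)$.

For the second term, expand the square. Since $\mathbb Eh_i^4=O((\mathbb Eh_i^2)^2)$ and $\mathbb Eh_i^2=O(\log n)$, the diagonal terms sum to $O(N\log n)$.

For $i\ne j$, write $h_i=g_i+P_{ij}\zeta_j$ and $h_j=g_j+P_{ij}\zeta_i$. Here $g_i$ and $g_j$ depend only on the observations other than $i$ and $j$. Given those observations, $\chi_jh_i^2$ and $\chi_ih_j^2$ are independent. The conditional mean of the first is

$$2g_iP_{ij}\,\mathbb E[\chi_j\zeta_j]+P_{ij}^2\,\mathbb E[\chi_j\zeta_j^2]=O\big(|P_{ij}|(|g_i|+1)\big),$$

and the second satisfies the analogous bound. Since $\mathbb Eg_i^2\le\mathbb Eh_i^2$, the $(i,j)$ term is $O(P_{ij}^2\log n)$.

The second term thus has second moment $O(N\log n)=o(N^2)$. Chebyshev's inequality proves (iv). ∎
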